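\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gsm}{\Gamma_{\mathrm{sm}}}

\title{Arrow Contraction and the Universality of Four Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A chain is a finite sequence of random variables, each a function of
the next. The closed entropic cone of three chains is cut out by the
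Shannon inequalities. We prove that four chains are universal. For
every $n$, the closed entropic cone of $n$ random variables is an
explicit linear section of the cone of four chains, three of which have
lengths independent of $n$. Every linear information inequality in $n$
variables is the restriction of one for these four chains. The same
holds for sixteen variables conditioned successively on a single chain,
and for rank cones of subspaces over any field. The main tool is arrow
contraction.
\end{abstract}

\maketitle

\section{Introduction}

Matveev and Portegies introduced \emph{arrow contraction}
in~\cite{MP19a}, and used it in~\cite{MP19b} to lower the dimension of
the problem of describing the entropic cone of four random variables.
Four is the first difficult case. The cone of three variables is cut
out by the Shannon inequalities~\cite{ZY97}, while the cone of four is
smaller than the Shannon cone~\cite{ZY98} and is not
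polyhedral~\cite{Mat07}. Here and below all cones are closed.

In this article we count chains of reductions instead of single
variables. A chain describes one observer whose knowledge grows with
time. We ask how many such observers are needed in order to see
\emph{all} information inequalities, in any number of variables.

The answer is four. Three chains of any lengths obey only the Shannon
inequalities. In contrast, the entropic cone of $n$ variables is a
linear section of the cone of four chains, and only one of the four has
to grow with $n$. These statements are Theorems~\ref{t:three}
and~\ref{t:main}. Two examples will indicate what they say and where
the difficulties are.

\subsection{Two examples}

\subsubsection{Successive conditioning}
Let $X,Y$ be a pair of random variables and $U_0,U_1,\dots,U_m$ a chain
with $U_0$ constant. Conditioning the pair on the chain produces a path
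\[
a_t=H(X|Y,U_t),\qquad b_t=H(Y|X,U_t),\qquad c_t=I(X:Y|U_t).
\]
By Theorem~\ref{t:three}, a path is a limit of such paths if and only
if it is non-negative and the sequences $a_t$, $b_t$, $a_t+c_t$,
$b_t+c_t$ are non-increasing.

Now replace the pair by sixteen variables. The entropy vector of the
conditioned diagram still moves in a fixed finite-dimensional space.
Nevertheless, by Theorem~\ref{t:main}, a description of its possible
paths would contain a description of the entropic cone of $n$ variables
for every $n$.

\subsubsection{Reading a list with two chains}
Let $W_1,\dots,W_p$ take values in a finite Abelian group and let
$R_1,\dots,R_p$ be independent uniform masks. One chain learns
$R_1,R_2,\dots$ in increasing order. Another learns $W_p+R_p$,
$W_{p-1}+R_{p-1},\dots$ in decreasing order. If both stop at the index
$i$, then together they know $W_i$ and otherwise only noise. Thus two
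chains give access to each entry of an arbitrarily long list.

This alone does not embed one cone in another, since the same entropies
are also attained by chains that have nothing to do with the list. The
entropies must force the list to be present, and mutual information
cannot in general be turned into a random variable. With four chains we
can arrange that each variable to be recovered is seen in three
conditionally independent ways. Arrow contraction then separates it
from the noise.

There is a second obstacle if only one chain is long. What has been
revealed stays revealed, so different joint entropies have to be
measured on different copies of the tuple, and the entropies must force
these copies to be alike. We arrange the copies in a shift-invariant
sequence and record its symmetry in two extra variables. Random
permutations would do this, but their entropy grows superlinearly.
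Contraction reduces them to the right size.

\medskip

We use arrow contraction only through its consequence for entropies.
This is the lemma of Ahlswede and K\"orner~\cite{AK77} in the form given
in~\cite{MMRV02}, where it is also applied to the extraction of common
information. Entropic descriptions of equality of distributions appear,
in an exact setting, in the work of Li~\cite{Li23}. Our
Lemma~\ref{l:gauge} is an asymptotic statement of this kind, in the
spirit of the homogeneous approximation of~\cite{MP18}.

The statement about three chains is not new in substance.
Harremo\"es~\cite{Har15} studied which lattices of functional
dependencies have non-Shannon inequalities, and stated that
three-dimensional distributive lattices have none. For complete flags
it corresponds to the realizability of three-dimensional permutation
arrays~\cite{SSV97,EL00}. We include a short proof. For more flags,
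Billey and Vakil~\cite{BV08} obtained non-realizable arrays from
configurations in projective geometry. Their arguments intersect
subspaces, an operation that is not available for random variables.

It is now known that entropic cones are algorithmically intractable.
Membership is undecidable~\cite{Yas25}, and so is the validity of
linear inequalities~\cite{Und26}. A single fixed cone already has
undecidable feasibility problems and very complicated linear
images~\cite{Uni26}. For reasons of dimension, however, no single cone
contains all the others.

What is new here is Theorem~\ref{t:main}. It reproduces every entropic
cone exactly, together with its valid inequalities, inside diagrams of
a very restricted shape. Both the number of chains and the number of
long chains are the smallest possible.

\section{Preliminaries}\label{s:prelim}

\subsection{Chains and their cones}
All random variables take finitely many values. We write
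$[n]=\{1,\dots,n\}$, and $[s,t]$ for an interval of integers.

A \emph{chain} of length $m$ is a sequence $X_0,X_1,\dots,X_m$ of
random variables in which $X_0$ is constant and $X_i$ is a function of
$X_{i+1}$. A \emph{type} is a list of lengths $\mm=(m_1,\dots,m_d)$.
Let $\R(\mm)$ be the space of real functions on the grid
$\prod_a[0,m_a]$ that vanish at the origin. Jointly distributed chains
$X^1,\dots,X^d$ of these lengths have the entropy vector
\[
(i_1,\dots,i_d)\longmapsto H(X^1_{i_1},\dots,X^d_{i_d}).
\]
In the language of~\cite{MP19a} they form a minimal diagram indexed by
the grid. We consider three convex cones in $\R(\mm)$.
\begin{itemize}
\item The \emph{entropic cone} $\Gamma(\mm)$ is the closure of the set
  of entropy vectors.
\item The \emph{Shannon cone} $\Gsm(\mm)$ consists of the
  non-decreasing submodular functions.
\item For a field $\F$, the \emph{rank cone} $\Gamma_\F(\mm)$ is the
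  closed cone generated by the functions
  $\dim(X^1_{i_1}+\dots+X^d_{i_d})$, where each $X^a$ is a flag
  $0=X^a_0\subseteq X^a_1\subseteq\cdots$ in a common
  finite-dimensional space over $\F$.
\end{itemize}
One has $\Gamma_{\F_2}(\mm)\subseteq\Gamma(\mm)\subseteq\Gsm(\mm)$. The
symbol $1^n$ stands for $n$ ones. Thus $\Gamma(1^n)$ is the usual cone
$\overline{\Gamma^*_n}$ of almost entropic vectors, and
$\Gamma(1^k,m)$ describes $k$ variables together with one chain.

\subsection{Systems}
A \emph{system} is a finite set of symbols, called variables, with a
function $H$ on its subsets that is almost entropic. Sets of variables
are treated as variables, and conditional entropy and mutual
information are defined by the usual formulas. Independence means that
the mutual information vanishes. We write
\[
X\preceq Y \ \text{ if }\ H(X|Y)=0,\qquad
X\sim Y\ \text{ if }\ X\preceq Y\preceq X,
\]
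and $X\sim_Z Y$ if $(X,Z)\sim(Y,Z)$. Note that $X\preceq Y$ and
$H(X)=H(Y)$ imply $X\sim Y$. We will also use the following consequence
of the Shannon inequalities:
\begin{equation}\label{e:common}
Y\preceq(X_1,Z),\quad Y\preceq(X_2,Z)
\quad\Longrightarrow\quad H(Y|Z)\le I(X_1:X_2|Z).
\end{equation}

Sequences $X_1\preceq X_2\preceq\cdots$ in a system define a point of
$\Gamma(\mm)$, because in an approximating family we may join each
variable with its predecessors. If $U$ is a variable of a system, then
$H(\,\cdot\,|U)$ is again a system, by convexity of the entropic cone.

Every system is a limit of vectors $\lambda^{-1}H_\lambda$ with
$\lambda\to\infty$, where $H_\lambda$ is the entropy vector of random
variables whose alphabets satisfy $\lambda^{-1}\ln|X|\to H(X)$. To see
this, take many independent samples and merge the atypical values of
each variable into one symbol. We call such an approximation
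\emph{economical}.

All of our arguments have a \emph{linear case}, in which a system is a
point of a rank cone over $\F$ and conditioning is passage to a
quotient. Only the existence statements need separate proofs in that
case, and we give these as we go.

\subsection{Arrow contraction}

\begin{proposition}[\cite{AK77,MMRV02,MP19a}]\label{p:contraction}
Let $\cX$ be a set of variables and $U$ a variable of a system. Then
the system can be extended by a variable $V$ such that
\begin{equation}\label{e:contraction}
V\preceq\cX
\qquad\text{and}\qquad
H(Z|V)=H(Z|U)\quad\text{for all }Z\subseteq\cX .
\end{equation}
In particular, $H(V)=I(\cX:U)$.
\end{proposition}

We call $V$ a \emph{contraction of $U$ over $\cX$}. Since we need all
other variables of the system to be retained, we recall the argument.

\begin{proof}
By compactness it suffices to treat actual random variables. Take $r$
independent samples. By the covering lemma~\cite[Chapter~3]{EK11} there
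is a list of $\exp(rI(\cX:U)+o(r))$ sequences of values of $U$ such
that, with probability $1-o(1)$, the sample $\cX^r$ is jointly typical
with one of them. Let $V$ be the first such sequence, or a failure
symbol. Up to $o(r)$,
\[
H(V)\le rI(\cX:U),\quad H(Z^r|V)\le rH(Z|U),\quad
H(\cX^r|Z^r,V)\le rH(\cX|Z,U).
\]
The left-hand sides add up to $rH(\cX)$, and so do the right-hand
sides. Hence all three are equalities up to $o(r)$. Divide by $r$ and
pass to a convergent subsequence. In the linear case take for $V$ the
intersection of $U$ with the span of $\cX$.
\end{proof}

For $f\in\R(1^n)$ put
\[
\partial_sf=f([n])-f([n]\setminus\{s\}),\qquad
f^{\downarrow}(S)=f(S)-\sum_{s\in S}\partial_sf .
\]
Replacing each variable in turn by its contraction over the others
turns $f$ into $f^\downarrow$. We may then add independent noise, which
is arrow expansion. This gives the known fact~\cite{MC16} that
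\begin{equation}\label{e:tight}
f\in\Gamma(1^n),\quad z_1,\dots,z_n\ge0\quad\Longrightarrow\quad
\Big(S\mapsto f^\downarrow(S)+\sum_{s\in S}z_s\Big)\in\Gamma(1^n).
\end{equation}

\section{Three and Four Chains}

\subsection{Three chains}

\begin{theorem}[cf.~\cite{SSV97,EL00,Har15}]\label{t:three}
For all $a,b,c$ and every field $\F$,
\[
\Gamma_\F(a,b,c)=\Gamma(a,b,c)=\Gsm(a,b,c).
\]
\end{theorem}

\begin{proof}
The Shannon cone is generated by its integer points, so it suffices to
realize an integer $f\in\Gsm(a,b,c)$ by flags $X,Y,Z$ over $\F$.

Extend functions on $[0,a]\times[0,b]$ by zero to $i=a+1$ and to
$j=b+1$. Call an integer function $\phi$ \emph{positive} if
\[
\Delta\phi(i,j):=\phi(i,j)-\phi(i+1,j)-\phi(i,j+1)+\phi(i+1,j+1)\ge0
\]
on $[0,a]\times[0,b]$. Any two flags $X,Y$ have a common adapted basis.
Say that a basis vector has position $(u,v)\in[0,a]\times[0,b]$ if it
lies in $X_i$ exactly for $i>u$ and in $Y_j$ exactly for $j>v$. If
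$\phi(i,j)=\operatorname{codim}(X_i+Y_j)$, then $\Delta\phi(u,v)$ is
the number of basis vectors of position $(u,v)$. Conversely, every
positive $\phi$ arises in this way.

The functions $\phi_k(i,j)=f(a,b,c)-f(i,j,k)$ are positive, and
$d=\phi_k-\phi_{k+1}$ is non-negative and non-increasing. For an
integer $s\ge0$ the function $\psi_s=\max(\phi_{k+1},\phi_k-s)$ is
positive as well. Indeed, consider a unit square with lowest corner
$p$, highest corner $r$ and other corners $q,q'$. If the same term
attains the maximum at $q$ and at $q'$, the claim is immediate.
Otherwise we may assume $d(q)\ge s\ge d(q')$, and then
\[
\psi_s(q)+\psi_s(q')\le\phi_{k+1}(p)+\phi_{k+1}(r)+d(p)-s
\le\psi_s(p)+\psi_s(r).
\]
So we can pass from $\phi_0$ to $\phi_1,\dots,\phi_c$ through positive
functions, subtracting at each step the indicator of a down-set $D$,
namely $D=\{d>s\}$.

Start with two flags realizing $\phi_0$. Suppose that two flags realize
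$\psi$ and that $\psi-1_D$ is positive. At every maximal point of $D$
we have $\Delta1_D=1$, so some basis vector has this position. Choose
one for each maximal point and let $z$ be their sum. Then
$z\notin X_i+Y_j$ exactly when $(i,j)\in D$, so the quotient by $z$
realizes $\psi-1_D$. Take for $Z_k$ the kernel of the composite
quotient map at the moment when $\phi_k$ is reached.
\end{proof}

\subsection{The Universality Theorem}

\begin{theorem}\label{t:main}
For every $n\ge1$ there is $m\le4^{n+2}$ such that the following holds
for each of the two types
\[
\mm=(1^{16},m)\qquad\text{and}\qquad \mm=(17,\,2^{16},\,2^{16},\,m+17).
\]
There is an injective linear map $E:\R(1^n)\to\R(\mm)$ with integer
coefficients, computable from $n$, with these properties.
\begin{enumerate}
\item[(i)] $h\in\Gamma(1^n)$ if and only if $Eh\in\Gamma(\mm)$.
\item[(ii)] For every linear functional $\ell$ on $\R(1^n)$ there is a
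  linear functional $\tilde\ell$ on $\R(\mm)$ with
  $\tilde\ell\circ E=\ell$, such that $\ell\ge0$ on $\Gamma(1^n)$ if
  and only if $\tilde\ell\ge0$ on $\Gamma(\mm)$. From a rational $\ell$
  one can compute a rational $\tilde\ell$.
\item[(iii)] For every field $\F$, statements \textup{(i)} and
  \textup{(ii)} hold with $\Gamma_\F$ in place of $\Gamma$, with the
  same $E$ and $\tilde\ell$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{t:three}, sections of cones of three chains are
polyhedral, whereas $\Gamma(1^4)$ is not~\cite{Mat07}. So four chains
cannot be replaced by three, and sixteen variables cannot be replaced
by two. At least one chain must grow with $n$, by dimension. The
constants $16$, $17$ and $2^{16}$ have not been optimized. In
particular, we do not know whether three variables and one chain
suffice.

\subsection{Encodings}\label{s:encodings}
An integer linear map $E:\R(\mm)\to\R(\mm')$ will be called an
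\emph{encoding} if
\begin{enumerate}
\item[(a)] $E$ maps $\Gamma(\mm)$ into $\Gamma(\mm')$;
\item[(b)] there is a rational polyhedral cone
  $\cR\subseteq\R(\mm')\times\R(\mm)$ such that for every
  $x\in\Gamma(\mm')$ there is $y\in\Gamma(\mm)$ with $(x,y)\in\cR$, and
  such that $(Eh,y)\in\cR$ implies $y=h$, for every $h\in\R(\mm)$;
\item[(c)] the same holds for all the cones $\Gamma_\F$, with the same
  $\cR$.
\end{enumerate}
A composition of encodings is an encoding. Theorem~\ref{t:main} rests
on the next two propositions, which are proved in
Sections~\ref{s:four} and~\ref{s:sixteen}. In both of them $E$ and
$\cR$ are constructed effectively.

\begin{proposition}\label{p:four}
For all $k\ge1$ and $m\ge0$ there is an encoding of the type $(1^k,m)$
in the type $(k+1,\,2^k,\,2^k,\,m+k+1)$.
\end{proposition}

\begin{proposition}\label{p:sixteen}
For every $n\ge1$ there is an encoding of the type $1^n$ in a type
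$(1^{16},m)$ with $m\le4^{n+2}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $E$ be the encoding of Proposition~\ref{p:sixteen}, or its
composition with that of Proposition~\ref{p:four} for $k=16$.
Properties (a) and (b) give (i). By (i) the kernel of $E$ lies in
$\Gamma(1^n)$, which contains no line, so $E$ is injective.

Consider the polyhedral cone of triples $(x,y,h)$ with $(x,y)\in\cR$
and $h$ arbitrary. The functional $\ell(h)-\ell(y)$ vanishes on its
intersection with the subspace $x=Eh$. By Farkas' lemma there is a
functional $\tilde\ell$ such that
\[
\ell(h)-\ell(y)+\tilde\ell(x-Eh)\ge0
\]
on the whole cone. For rational $\ell$ it can be found by linear
programming. Since $h$ is arbitrary, $\tilde\ell\circ E=\ell$, and
$\tilde\ell(x)\ge\ell(y)$ on $\cR$. Hence the validity of $\ell\ge0$
implies that of $\tilde\ell\ge0$ by (b). The converse follows from (a).
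This proves (ii), and (c) gives (iii).
\end{proof}

Yashfe~\cite[Theorem~1]{Yas25} proved that no algorithm decides, given
$n$ and an integer vector, whether the vector lies in $\Gamma(1^n)$.
Combining this with the two theorems above, we obtain the following.

\begin{corollary}
Membership of an integer vector in the entropic cone of three chains
can be decided in polynomial time. Membership in
$\Gamma(17,2^{16},2^{16},m)$, with $m$ part of the input, is
undecidable.
\end{corollary}

The proofs of the two propositions follow one plan. From
$h\in\Gamma(\mm)$ we build a system, the \emph{model}, whose entropies
are integer linear forms in $h$. These forms define $E$ and prove (a).
The identities that we read off from them are formal, so they hold for
$Eh$ whether or not $h$ is in the cone.

We then give a \emph{reconstruction}. This is a list of contractions
and conditionings that depends only on the types, followed by a linear
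formula for $y$. It can be applied to any $x\in\Gamma(\mm')$ and yields
$y\in\Gamma(\mm)$. Finally, we show that $y=h$ if $x=Eh$. In this last
step we use only the Shannon inequalities for the intermediate systems
and the linear equations that define contraction and conditioning.
These constraints describe a rational polyhedral cone, and its
projection to the pair $(x,y)$ is the cone $\cR$ required in (b).

\section{Extension Lemmas}

\subsection{Common parts}
We call $V$ a \emph{common part} of $X$ and $Y$ if $V\preceq X$,
$V\preceq Y$ and $H(V)=I(X:Y)$. Given the first two conditions, the
last is equivalent to $I(X:Y|V)=0$. By~\eqref{e:common}, a variable
below both $X$ and $Y$ has entropy at most $I(X:Y)$, and it lies below
any common part. The chain rule gives, for a common part $V$,
\begin{equation}\label{e:part}
H(V|Z)=I(X:Y|Z)\qquad\text{whenever }Z\preceq Y .
\end{equation}

\begin{lemma}[cf.~\cite{MMRV02}]\label{l:part}
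Suppose $I(X:Y|Z)=I(X:Z|Y)=I(Y:Z|X)=0$. Then a contraction $V$ of $Z$
over $\{X,Y\}$ is a common part of $X$ and $Y$, and $V\preceq Z$.
\end{lemma}

\begin{proof}
By~\eqref{e:contraction}, $H(V|X)=I(V:Y|X)=I(Z:Y|X)=0$, and likewise
$H(V|Y)=0$. Also $I(X:Y|V)=I(X:Y|Z)=0$. Finally, $V\preceq Z$
by~\eqref{e:common}.
\end{proof}

\subsection{Shares}
The next lemma is additive secret sharing~\cite{KGH83}, stated for
systems.

\begin{lemma}\label{l:shares}
Let $X$ be a variable of a system, $M\ge H(X)$ and $q\ge2$. The system
can be extended by variables $R_1,\dots,R_q$ such that for every set
$Y$ of old variables and every $D\subseteq[q]$,
\[
H(Y,R_D)=
\begin{cases}
H(Y)+|D|M,&|D|<q,\\
H(Y,X)+(q-1)M,&|D|=q.
\end{cases}
\]
\end{lemma}

\begin{proof}
In an economical approximation, embed the alphabet of $X$ in a cyclic
group of order $\exp(\lambda M+o(\lambda))$. Let $R_1,\dots,R_{q-1}$ be
uniform, independent of each other and of the old variables, and let
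$R_q=X+R_1+\dots+R_{q-1}$. Then pass to the limit.

In the linear case, after rescaling and approximation, $X$ is a
subspace and $M\ge\dim X$ is an integer. Choose a surjection
$\rho:\F^M\to X$, let $R_1,\dots,R_{q-1}$ be new direct summands
$\F^M$, and put $R_q=\{(\rho v,v,\dots,v):v\in\F^M\}$.
\end{proof}

We say that $X$ is \emph{split into $q$ shares of size $M$}. Suppose
that several old variables are split, always with the same size $M$. A
set $\Sigma$ of shares \emph{opens} a variable if it contains all the
shares of one of its splittings. Repeated use of the lemma gives
\begin{equation}\label{e:shares}
H(Y,\Sigma)=H(Y,\text{ variables opened by }\Sigma)+\nu(\Sigma)M,
\end{equation}
where $\nu(\Sigma)$ is $|\Sigma|$ minus the number of complete
splittings contained in $\Sigma$.

\subsection{Gauges}
Let $\cN=(Y_i)$ be a finite family of actual random variables. A
permutation $\sigma$ of the indices is a \emph{symmetry} if
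$(Y_{\sigma i})$ has the same distribution as $(Y_i)$, after a
bijective relabeling of the values of each variable. For a family of
subspaces we require instead that $\sigma$ be induced by a linear
automorphism of their span.

\begin{lemma}\label{l:gauge}
Let $\sigma_0,\sigma_1$ be symmetries of $\cN$, let $\Theta=H(\cN)$,
and let $\cN'=(Y'_i)$ be an independent copy of $\cN$. The system
$(\cN,\cN')$ can be extended by variables $g_0,g_1$ such that for all
sets of indices $D,D'$ and $\epsilon\in\{0,1\}$,
\begin{equation}\label{e:gauge}
H(g_\epsilon,Y_D,Y'_{\sigma_\epsilon D'})=3\Theta+H(Y_{D\cup D'}),
\qquad
H(g_0,g_1,Y_D,Y'_{D'})=4\Theta .
\end{equation}
\end{lemma}

Thus each \emph{gauge} $g_\epsilon$ is independent of $\cN$, is
independent of $\cN'$, and identifies $Y_i$ with
$Y'_{\sigma_\epsilon i}$. The two gauges together determine everything.

\begin{proof}
Let $a$ and $b$ be sequences of $r$ independent samples of $\cN$ and of
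$\cN'$. Fix $\epsilon$, and use $\sigma_\epsilon$ and the relabelings
to regard $b$ as a sample from the same distribution as $a$. Choose
$\pi_\epsilon$ uniformly among the permutations $\pi$ of $[r]$ that
minimize the Hamming distance between $a\circ\pi$ and $b$.

Replacing $b$ by $b\circ\rho$, for a fixed permutation $\rho$,
preserves the distribution of $(a,b)$ and replaces $\pi_\epsilon$ by
$\pi_\epsilon\rho$. Hence $\pi_\epsilon$ is uniform given $a$. In the
same way it is uniform given $b$. The minimal Hamming distance is $r/2$
times the $\ell^1$-distance between the two empirical distributions, so
its expectation is $o(r)$. By Fano's inequality, given $\pi_\epsilon$,
corresponding components of $a$ and $b$ determine each other up to
entropy $o(r)$. Therefore the components with indices in $D$ and $D'$
satisfy
\[
H(a_D,b_{D'}|\pi_\epsilon)=H(a_{D\cup D'}|\pi_\epsilon)+o(r)
=rH(Y_{D\cup D'})+o(r).
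\]

Contract $\pi_0$ and $\pi_1$ over the components of $a$ and $b$, and
discard the permutations. All remaining entropies are at most
$2r\Theta$. Dividing by $r$ and passing to a subsequence, we obtain
variables $\tilde g_0,\tilde g_1\preceq(\cN,\cN')$ with
\[
H(Y_D,Y'_{\sigma_\epsilon D'}|\tilde g_\epsilon)=H(Y_{D\cup D'}),
\qquad H(\tilde g_\epsilon)=2\Theta-\Theta=\Theta .
\]
In the linear case take $\tilde g_\epsilon=\{v-\iota_\epsilon v\}$,
where $\iota_\epsilon$ is an isomorphism of the two spans that carries
each $Y_i$ to $Y'_{\sigma_\epsilon i}$.

Finally, split $(\cN,\cN')$ into two shares $R_0,R_1$ of size $2\Theta$
and put $g_\epsilon=(\tilde g_\epsilon,R_\epsilon)$.
\end{proof}

\section{Proof of Proposition~\ref{p:four}}\label{s:four}

\subsection{The construction}
Write a vector $h\in\R(1^k,m)$ as $h(S,t)$, with $S\subseteq[k]$ and
$t\in[0,m]$. Put $h(S)=h(S,0)$, $M=h([k])$ and $p=2^k-1$. Let
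$S_1,\dots,S_p$ be the non-empty subsets of $[k]$.

Suppose $h(S,t)=H(X_S,U_t)$ for a system $X_1,\dots,X_k$,
$U_1\preceq\dots\preceq U_m$. Split each $X_{S_i}$ into three shares
$\alpha_i,\beta_i,\gamma_i$, and each $X_s$ into two shares
$\kappa_s,\delta_s$, all of size $M$. For $i\in[p]$, $s\in[k]$ and
$t\in[m]$ define
\begin{align*}
A_i&=(\alpha_1,\dots,\alpha_i), & A_\infty&=(A_p,X_{[k]}),\\
B_i&=(\beta_i,\dots,\beta_p), & B_\infty&=(B_1,X_{[k]}),\\
D_s&=(\delta_s,\dots,\delta_k), & D_\infty&=(D_1,X_{[k]}),
\end{align*}
and
\[
C_0=(\gamma_1,\dots,\gamma_p),\qquad
C_s=(C_0,\kappa_1,\dots,\kappa_s),\qquad C_{k+t}=(C_k,U_t).
\]
Ordered by inclusion and preceded by a constant, the families
$D,A,B,C$ are chains of lengths $k+1$, $2^k$, $2^k$ and $m+k+1$.
By~\eqref{e:shares} their joint entropies are integer linear forms in
$h$. This defines $E$ and proves~(a).

We give names to some joins. Put $P_\emptyset=C_0$ and
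\[
P_{S_i}=(A_i,B_i,C_0),\quad Q_s=(C_s,D_s),\quad
\cP=(A_\infty,B_\infty,C_0),\quad \cQ=(C_{k+m},D_\infty).
\]
Then $C_0\preceq P_S\preceq\cP$ and $C_0\preceq Q_s\preceq\cQ$. The
variable $P_S$ opens only $X_S$, and $Q_s$ opens only $X_s$. No
splitting is complete without the chain $C$, so the triple
$A_\infty,B_\infty,D_\infty$ satisfies the hypothesis of
Lemma~\ref{l:part}. Formula~\eqref{e:shares} also gives
\begin{gather}
I(A_\infty:B_\infty)=M,\quad H(C_0|A_\infty)=H(C_0)=pM,\quad
I(\cP:\cQ)=(p+1)M,\label{e:f1}\\
I(D_\infty:P_{\{s\}}|Q_s)=0,\label{e:f2}\\
I(Q_s:\cP|P_S)=h(S\cup\{s\})-h(S),\label{e:f3}\\
I(P_S:\cQ)=pM+h(S),\label{e:f4}\\
I(P_S:\cQ|C_{k+t})=h(S,t)-h(\emptyset,t),\quad
H(C_{k+t}|C_k)=h(\emptyset,t),\label{e:f5}
\end{gather}
for all $S\subseteq[k]$, $s\in[k]$ and $t\in[0,m]$.

\subsection{The reconstruction}
Take any system of four chains of these lengths, and name its variables
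as above. Let $T$ be a contraction of $D_\infty$ over
$\{A_\infty,B_\infty\}$, and put $R=(T,C_0)$. For each $s$ let $V_s$ be
a contraction of $R$ over $\{P_{\{s\}},Q_s\}$. The output is
\[
y(S,t)=H(V_S,C_{k+t}|C_k),
\]
which lies in $\Gamma(1^k,m)$. Assume now that the entropy vector of
the four chains is $Eh$.

By Lemma~\ref{l:part}, $T$ lies below $A_\infty$, $B_\infty$ and
$D_\infty$, and $H(T)=M$. So $R$ lies below $\cP$ and $\cQ$, and
by~\eqref{e:f1} it is their common part. In particular,
$I(P_{\{s\}}:Q_s|R)=0$. Moreover, by~\eqref{e:f2} and~\eqref{e:f3},
\begin{align*}
I(R:P_{\{s\}}|Q_s)&\le I(D_\infty:P_{\{s\}}|Q_s)=0,\\
I(R:Q_s|P_{\{s\}})&\le I(\cP:Q_s|P_{\{s\}})=0 .
\end{align*}
By Lemma~\ref{l:part} again, $V_s$ is a common part of $Q_s$ and
$P_{\{s\}}$. Since $I(Q_s:\cP)=I(Q_s:P_{\{s\}})$, it is also a common
part of $Q_s$ and $\cP$. Now~\eqref{e:part} and~\eqref{e:f3} give
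\[
H(V_s|P_S)=h(S\cup\{s\})-h(S).
\]
Taking $s\in S$ shows that $(V_S,C_0)\preceq P_S$. Consequently, for
every $s$,
\[
H(V_s|V_S,C_0)\ge h(S\cup\{s\})-h(S),
\]
and the chain rule yields $H(V_S,C_0)\ge pM+h(S)$. The variable
$(V_S,C_0)$ lies below both $P_S$ and $\cQ$, so by~\eqref{e:f4} it is
their common part. By~\eqref{e:part} and~\eqref{e:f5},
\[
y(S,t)=H(C_{k+t}|C_k)+H(V_S,C_0|C_{k+t})=h(S,t).
\]
This proves (b), and the same argument proves (c). \qed

\section{Proof of Proposition~\ref{p:sixteen}}\label{s:sixteen}

The model is built in Section~\ref{s:model}. It has six variables that
do not depend on time and five that grow with time, the latter being
transmitted in masked form through a single chain.
Section~\ref{s:unmask} removes the masks, and Sections~\ref{s:cells}
and~\ref{s:read} recover the original vector.

\subsection{The construction}\label{s:model}
Fix the parameters
\[
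J=2^n-1,\qquad w=2^{n+1},\qquad L=2Jw-1,\qquad m=4L+n\le4^{n+2}.
\]
For $h\in\R(1^n)$ and $D\subseteq\Z_{L+1}$ put
\[
M=\sum_{i=1}^n h(\{i\}),\qquad
\phi(D)=\sum_{u\in\Z_{L+1}}h\big(\{i\in[n]:u+2^i\in D\}\big).
\]

\subsubsection{A shift-invariant family}
Suppose first that $h$ is the entropy vector of random variables
$W_1,\dots,W_n$. Take independent copies $W^{(u)}$ of this tuple, for
$u\in\Z_{L+1}$, and set
\[
\widehat W_t=\big(W_1^{(t-2)},W_2^{(t-4)},\dots,W_n^{(t-2^n)}\big),
\qquad t\in\Z_{L+1}.
\]
Then $H(\widehat W_D)=\phi(D)$. Identify the product of the alphabets
of the $W_i$ with a cyclic group. Let the $G_t$ be uniform in this
group, independent of each other and of all the copies, and put
$N_t=\widehat W_t+G_t$ and $G=(G_t)_t$. The family $\cN$ consists of
the variables $N_t$ and the single variable $G$. Its entropies are
\begin{equation}\label{e:N}
H(N_D)=|D|M,\qquad H(N_D,G)=(L+1)M+\phi(D),
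\end{equation}
except that for now $M$ is replaced by $\sum_i\ln|W_i|$.

Let $\sigma_0$ be the identity. Let $\sigma_1$ send $N_t$ to $N_{t+1}$
and fix $G$. It is a symmetry, the values of $G$ being relabeled by
rotation. Lemma~\ref{l:gauge} provides a system $(\cN,\cN',g_0,g_1)$.
All of its entropies are determined by~\eqref{e:N}, by the independence
of $\cN$ and its copy, and by~\eqref{e:gauge}.

Applying this to an economical approximation, we find that the same
formulas define a system for every $h\in\Gamma(1^n)$, now with
$M=\sum_i h(\{i\})$ and $\Theta=(L+1)(M+h([n]))$. In the linear case
$\widehat W_t$ has dimension exactly $M$, and we take for $G_t,N_t$ its
two shares, formed in the same way for every $t$.

\subsubsection{The test set}
Let $S_0,\dots,S_{J-1}$ be the non-empty subsets of $[n]$, with
$S_0=[n]$, and put $S_J=\dots=S_{2J-1}=[n]$. Define
\[
\Pi_j=\{jw+2^i:i\in S_j\},\qquad
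\Pi=\Pi_0\cup\dots\cup\Pi_{2J-1}\subseteq[1,L].
\]
The differences $2^s-2^i$ with $s\ne i$ are non-zero and pairwise
distinct modulo $L+1$. So in $\phi(\Pi_j)$ the term $u=jw$ contributes
$h(S_j)$, and each pair $s\in S_j$, $i\ne s$ gives a separate term
$h(\{i\})$. Thus $\phi(\Pi_j)=h^+(S_j)$, where
\[
h^+(S)=h(S)+\sum_{s\in S}\big(M-h(\{s\})\big).
\]
Different sets $\Pi_j$ are at cyclic distance more than $2^n$, so no
translate of $\{2,4,\dots,2^n\}$ meets two of them. Therefore
\begin{equation}\label{e:phi}
\phi(\Pi_0\cup\dots\cup\Pi_j)=h^+(S_0)+\dots+h^+(S_j).
\end{equation}

\subsubsection{Fixed variables and tracks}
The six \emph{fixed variables} are
\[
N_0,\quad N'_0,\quad G,\quad G',\quad g_0,\quad g_1 .
\]
Denote their join by $T$. It determines all of $\cN$ and $\cN'$. Put
\[
A_t=N_{[1,t]},\quad A'_t=N'_{[1,t]},\quad F_t=N_{\Pi\cap[1,t]},\quad
B_t=N_{[t,L]},\quad B'_t=N'_{[t,L]},
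\]
so that $A_0,A'_0,F_0,B_{L+1},B'_{L+1}$ are trivial. We run through
these variables on five \emph{tracks} $C^1_\tau,\dots,C^5_\tau$, with a
common time $\tau\in[0,4L]$. The tracks are trivial at $\tau=0$. After
that they are given by the following table, in which $t\in[L]$.
\[
\begin{array}{c|ccccc}
\tau & C^1_\tau&C^2_\tau&C^3_\tau&C^4_\tau&C^5_\tau\\ \hline
2t-1 & A_{t-1}&A'_t&F_{t-1}&B_{L+1}&B'_{L+1}\\
2t & A_t&A'_t&F_t&B_{L+1}&B'_{L+1}\\
4L-2t+1 & A_L&A'_L&F_L&B_t&B'_{t+1}\\
4L-2t+2 & A_L&A'_L&F_L&B_t&B'_t
\end{array}
\]
Each track is a chain. For a set $Y$ of fixed variables and
$S\subseteq[5]$ let
\[
e_\tau(Y,S)=H\big(Y,(C^a_\tau)_{a\in S}\big).
\]
We call these numbers the \emph{synchronous entropies}. They are
integer linear forms in $h$, and $e_\tau(T,S)=4\Theta$.

\subsubsection{One chain}
For every $a\in[5]$ and $\tau\in[4L]$, split $C^a_\tau$ twice into two
shares of size $4\Theta$, say $(\kappa^a_\tau,\xi^a_\tau)$ and
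$(\tilde\kappa^a_\tau,\tilde\xi^a_\tau)$. Put
\[
K^a=(\kappa^a_\tau)_{\tau},\qquad
\tilde K^a=(\tilde\kappa^a_\tau)_{\tau},\qquad
U_\tau=(\xi^a_{\tau'},\tilde\xi^a_{\tau'})_{a\in[5],\,\tau'\le\tau}.
\]
Prolong the chain $U$ by $n$ further steps, each adding independent
noise, so that
\begin{equation}\label{e:noise}
H(U_{4L+s}|U_{4L+s-1})=\partial_sh,\qquad s\in[n].
\end{equation}

Our sixteen variables are the six fixed ones and the ten keys
$K^a,\tilde K^a$. By~\eqref{e:shares}, their joint entropies with the
chain $U$ are integer linear forms in $h$. This defines $E$ and
proves~(a). For $\tau\le4L$ and $S,S'\subseteq[5]$ the formula reads
\begin{equation}\label{e:keys}
H(Y,K^S,\tilde K^{S'}|U_\tau)
=e_\tau(Y,S\cup S')+4\Theta\,(|S|+|S'|)(4L-\tau).
\end{equation}

\subsection{Removing the masks}\label{s:unmask}
We begin the reconstruction. All the contractions and conditionings
below make sense for an arbitrary system of type $(1^{16},m)$. In
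analyzing them we assume that its entropy vector is $Eh$.

For $a\in[5]$ and $\tau\in[0,4L]$ let $V^a_\tau$ be a contraction of
$(\tilde K^a,U_\tau)$ over $\{(T,U_\tau),(K^a,U_\tau)\}$.
By~\eqref{e:keys} these three variables satisfy the hypothesis of
Lemma~\ref{l:part}. So $V^a_\tau$ is a common part of $(T,U_\tau)$ and
$(K^a,U_\tau)$. Every variable below both of these lies below their
common part. It follows that $U_\tau\preceq V^a_\tau$, and that
$V^a_\tau\preceq V^a_{\tau+1}$ for $\tau<4L$.

Fix $\tau$ and $S\subseteq[5]$, and let $V$ be the join of $U_\tau$ and
the $V^a_\tau$ with $a\in S$. Then $V$ lies below both $(T,U_\tau)$ and
$(K^S,U_\tau)$. For $a\in S$ write $K^{<a}$ for the keys $K^b$ with
$b\in S$ and $b<a$. Using~\eqref{e:keys} we get
\[
I(K^a:T|V,K^{<a})\le I(K^a:T|V^a_\tau)+I(K^a:K^{<a}|T,U_\tau)=0 .
\]
Summing over $a$ gives $I(K^S:T|V)=0$. Hence for every set $Y$ of fixed
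variables,
\[
H(Y|V)=H(Y|K^S,U_\tau)=e_\tau(Y,S)-e_\tau(\emptyset,S).
\]
The case $Y=T$ shows that
$H(V|U_\tau)=H(T|U_\tau)-H(T|V)=e_\tau(\emptyset,S)$. Thus
$H(Y,V|U_\tau)=e_\tau(Y,S)$. By~\eqref{e:keys} we also have
$I(T:U_{4L}|U_\tau)=0$, and therefore
\[
H(Y,V|U_{4L})=e_\tau(Y,S).
\]

\emph{From now on we condition the whole system on $U_{4L}$.} We then
have six fixed variables and five chains $V^a$ with the same
synchronous entropies as in the model. If a track does not advance
between two times, the corresponding variables are nested and have
equal entropy, so they are equivalent. We may therefore name the
variables of the five chains $A_t,A'_t,F_t,B_t,B'_t$, according to
their first occurrence in the table.

Put $\Omega=(N_0,A_L,G)$ and $\Omega'=(N'_0,A'_L,G')$. Each of the
following assertions, for $t\in[L]$, involves a single time $\tau$, so
it carries over from the model.
\begin{enumerate}
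\item[(S1)] $H(A_t)=tM$, $H(B_t)=(L+1-t)M$, $A_L\sim B_1$, and $N_0$ is
  independent of $A_L$. The same holds for the primed variables.
\item[(S2)] Each $g_\epsilon$ is independent of $\Omega$, and is
  independent of $\Omega'$.
\item[(S3)] $A_t\sim_{g_0}A'_t$, \ $B_t\sim_{g_0}B'_t$ \ and \
  $G\sim_{g_0}G'$.
\item[(S4)] $(N_0,A_{t-1})\sim_{g_1}A'_t$, \
  $B_t\sim_{g_1}(B'_{t+1},N'_0)$ \ and \ $G\sim_{g_1}G'$.
\item[(S5)] $F_t\preceq A_t$, \ $H(F_t)=|\Pi\cap[1,t]|\,M$ \ and \
  $I(F_L:B_t)=|\Pi\cap[t,L]|\,M$.
\item[(S6)] $H(F_t|G)=\phi(\Pi\cap[1,t])$.
\end{enumerate}
The individual variables $N_1,\dots,N_L$ are not yet present. We
construct them next.

\subsection{Recovering the shift}\label{s:cells}
Let $Y\preceq\Omega$ and let $g$ be one of the two gauges. The
\emph{transport} of $Y$ along $g$ is a contraction $Y'$ of $(Y,g)$ over
the set $\cX'$ of all the variables $N'_0,G',A'_t,B'_t$. The join of
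this set is equivalent to $\Omega'$, so by (S2)
\[
H(Y')=I(Y:\Omega'|g)\le H(Y).
\]
If $Z\preceq\Omega$ and $Z'\subseteq\cX'$ satisfy $Z\sim_gZ'$, then
(S2) also gives
\begin{equation}\label{e:transport}
I(Y':Z')=I(Y:Z'|g)=I(Y:Z|g)=I(Y:Z).
\end{equation}
In particular, if $Y\preceq Z$, then $H(Y')=H(Y)$ and $Y'\preceq Z'$.
Transport from the primed side to the unprimed side is defined
symmetrically.

Call $Y$ a \emph{$t$-cell} if
\[
Y\preceq A_t,\qquad Y\preceq B_t,\qquad H(Y)=M,\qquad I(Y:A_{t-1})=0,
\]
and define primed cells in the same way. Put $N_1=A_1$ and $N'_1=A'_1$.
For $t=1,\dots,L-1$ let $N'_{t+1}$ be the transport of $N_t$ along
$g_1$, and let $N_{t+1}$ be the transport of $N'_{t+1}$ along $g_0$.

\begin{lemma}\label{l:cells}
The variables $N_1,\dots,N_L$ are independent and have entropy $M$, and
$A_t\sim N_{[1,t]}$, $B_t\sim N_{[t,L]}$. The function $f(D)=H(N_D|G)$
satisfies $f(D+1)=f(D)$ for all $D\subseteq[1,L-1]$.
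\end{lemma}

\begin{proof}
By (S1), $N_1$ is a $1$-cell and $N'_1$ is a primed $1$-cell. Suppose
that $N_t$ is a $t$-cell, with $t<L$. Since $N_t\preceq(N_0,A_t)$ and
$N_t\preceq B_t$, property (S4) gives
\[
H(N'_{t+1})=M,\qquad N'_{t+1}\preceq A'_{t+1},\qquad
N'_{t+1}\preceq(B'_{t+1},N'_0).
\]
The variable $N'_0$ is independent of $A'_L$, which determines both
$N'_{t+1}$ and $B'_{t+1}$. Hence $N'_{t+1}\preceq B'_{t+1}$. Further,
by~\eqref{e:transport} and (S1),
\[
I(N'_{t+1}:A'_t)=I(N_t:N_0,A_{t-1})=0 .
\]
So $N'_{t+1}$ is a primed $(t+1)$-cell. By (S3)
and~\eqref{e:transport}, $N_{t+1}$ is then a $(t+1)$-cell.

Each $N_t$ is independent of $A_{t-1}$, which determines the preceding
cells. Thus the cells are independent. We have $N_{[1,t]}\preceq A_t$
and $N_{[t,L]}\preceq B_t$, with equal entropies by (S1). This proves
the first assertion, and also its primed version.

By (S1) and (S2) the variables $N_0,N_1,\dots,N_L,g_\epsilon$ are
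independent. Consequently
\[
I(N_0,A_t:B_t\,|\,N_t,g_\epsilon)=0 .
\]
Let $1\le t\le L-\epsilon$. By (S3) and (S4), the cell
$N'_{t+\epsilon}$ lies below both $(N_0,A_t,g_\epsilon)$ and
$(B_t,g_\epsilon)$. By~\eqref{e:common} it lies below
$(N_t,g_\epsilon)$. Both cells have entropy $M$ given $g_\epsilon$, so
$N_t\sim_{g_\epsilon}N'_{t+\epsilon}$. Together with (S2) and
$G\sim_{g_\epsilon}G'$ this gives, for $D\subseteq[1,L-\epsilon]$,
\[
f(D)=H(N_D|G,g_\epsilon)=H(N'_{D+\epsilon}|G',g_\epsilon)
=H(N'_{D+\epsilon}|G').
\]
Apply this to $D$ with $\epsilon=1$, and to $D+1$ with $\epsilon=0$.
\end{proof}

\subsection{Reading the entropies}\label{s:read}
We first check that the third track carries the intended cells.

\begin{lemma}\label{l:test}
For every $t\in[L]$ we have $F_t\sim N_{\Pi\cap[1,t]}$.
\end{lemma}

\begin{proof}
Write $F=F_L$. The variables $A_t$ and $B_{t+1}$ are independent and
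together determine $F$. Hence
\[
I(F:A_t)+I(F:B_{t+1})+I(A_t:B_{t+1}|F)=H(F)=|\Pi|\,M .
\]
By (S5) the first term is at least $H(F_t)=|\Pi\cap[1,t]|\,M$, and the
second equals $|\Pi\cap[t+1,L]|\,M$. So the third term vanishes for
every $t$. This means that the cells remain independent given $F$, and
therefore
\[
I(F:N_t)=I(F:B_t)-I(F:B_{t+1}).
\]
For $t\in\Pi$ the right-hand side is $M$. Thus $N_\Pi\preceq F$, and
comparing entropies gives $F\sim N_\Pi$.

It follows that $N_{\Pi\cap[1,t]}$ is a common part of $F$ and $A_t$.
The variable $F_t$ lies below both of them, hence below
$N_{\Pi\cap[1,t]}$, and it has the same entropy.
\end{proof}

By Lemma~\ref{l:test}, (S6) and~\eqref{e:phi},
\begin{equation}\label{e:sums}
f(\Pi_0\cup\dots\cup\Pi_j)=h^+(S_0)+\dots+h^+(S_j),\qquad 0\le j<2J.
\end{equation}
It remains to separate the terms of these sums. Consider the windows
$\bar\Pi_j=\{jw+2^i:i\in[n]\}$. Since $\bar\Pi_0=\Pi_0$, shift
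invariance gives $f(\bar\Pi_j)=h^+([n])$ for every $j$. For $j\ge J$ we
have $\bar\Pi_j=\Pi_j$, so subadditivity and~\eqref{e:sums} give
\[
f(\bar\Pi_J\cup\dots\cup\bar\Pi_{2J-1})
\ge f(\Pi)-f(\Pi_0\cup\dots\cup\Pi_{J-1})=J\,h^+([n]).
\]
Thus the last $J$ windows are independent given $G$. By shift
invariance, so are the first $J$ windows. Now~\eqref{e:sums} shows that
$f(\Pi_j)=h^+(S_j)$ for $j<J$. Shifting once more, we conclude that
\[
f_0(S):=H\big((N_{2^i})_{i\in S}\,\big|\,G\big)=h^+(S)
\qquad\text{for all }S\subseteq[n].
\]

The output of the reconstruction is
\[
y(S)=f_0^{\downarrow}(S)+\sum_{s\in S}z_s,
\]
where $z_s=H(U_{4L+s}|U_{4L+s-1})$ is computed in the original system.
For an arbitrary system of type $(1^{16},m)$ we have
$f_0\in\Gamma(1^n)$ and $z_s\ge0$, so $y\in\Gamma(1^n)$
by~\eqref{e:tight}. If the entropy vector of the system is $Eh$, then
$f_0=h^+$ differs from $h$ by a modular function. Hence
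$f_0^\downarrow=h^\downarrow$, while $z_s=\partial_sh$
by~\eqref{e:noise}. Therefore $y=h$.

This proves (b), and the same argument proves (c). The proofs of
Proposition~\ref{p:sixteen} and of Theorem~\ref{t:main} are complete.
\qed

\end{document}
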